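# Byzantine-Robust Compressed Learning without Bounded Heterogeneity: The Price of Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error feedback needs no similarity between the workers' data, yet its Byzantine-robust versions assume a heterogeneity bound that holds at every model. We ask what can be guaranteed when heterogeneity is measured only at the model that is returned. Call a model *balanced at level $c$* if its squared honest gradient is at most $c$ times the variance of the honest gradients at that model, up to a small additive error. Suppose $f$ of $n$ workers are Byzantine. For smooth non-convex losses that are bounded below, we give a method that finds a balanced model at level about $f/(pn)$ with probability about $1-p$. It assumes no heterogeneity bound, accepts any contractive compressor, and has a dimension-free round complexity of the same form as Byz-EF21-SGDM. If the gradients point outward on a large sphere, as under weight decay, the optimal level $f/(n-2f)$ is attainable with certainty by an exponential search. We prove that this cost is necessary: improving the leading constant in $f/(pn)$ takes a number of gradient queries exponential in the dimension. So does finding a rest point of any robust aggregation rule, even when nobody attacks.

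**Index Terms.** Distributed learning, Byzantine robustness, error feedback, data heterogeneity, query complexity.

## I. Introduction

A server that trains a model on other parties' data has limited bandwidth and cannot trust every message. Error feedback handles the first problem. EF21 [2] and its momentum version [3] converge with biased compressors however different the local datasets are. Robust aggregation handles the second problem, at the cost of an error proportional to the disagreement among honest workers.

Liu, Li, Yi and Johansson [1] combine the two in Byz-EF21-SGDM. They allow arbitrary local distributions when posing the problem, but argue that robustness requires bounded heterogeneity. Their error floor is $18\kappa\sup_xG^2(x)$, where $G^2(x)$ is the variance of the honest gradients at $x$ and $\kappa$ is the coefficient of the aggregation rule. The supremum is already infinite for two least-squares losses with different Hessians.

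Their algorithm suggests a better statement. With exact gradients and a compressor such as $\mathrm{Top}_k$, the momentum and compression errors vanish when the model stops moving. Any limit $x$ of the iterates therefore satisfies
$$\|\nabla\mathcal L_{\mathcal H}(x)\|^2\le\kappa\,G^2(x),\tag{1}$$
where $\mathcal L_{\mathcal H}$ is the honest loss. No assumption on heterogeneity is involved. The iterates need not converge, however, which leads to our question.

*Can a model satisfying an inequality of the form (1) be found?*

It can, as fast as in [1], provided the constant grows in inverse proportion to the failure probability. Avoiding that growth takes exponential time.

### A. Related Works

*1) Robust learning with heterogeneous data.* Under a uniform bound $G\le\bar G$, the optimal floor has order $f\bar G^2/n$ when $f/n$ is bounded away from $1/2$ [4], [5]. Tight complexities for aggregator-based methods are given in [7]. The weaker condition $G^2(x)\le\bar G^2+B^2\|\nabla\mathcal L_{\mathcal H}(x)\|^2$ is treated in [4], [6], [8], and [9] derives heterogeneity bounds from a regression model. With biased compression, Byz-EF21 [10], Byz-EF21-SGDM [1] and the later Byz-DM21 [11] all assume a condition that holds at every $x$. We know of no earlier study of (1) as a goal.

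*2) Rest points.* The closest negative result is due to Boudou et al. [12]. They show that non-affine aggregation destroys monotonicity and so obstructs last-iterate convergence. Our lower bound applies to all algorithms. It adapts the hidden-path construction for Brouwer fixed points [17], [18] and a standard random-direction argument [20]. The new step is to realize such a field as the common gradient of all active workers but one. This is inspired by Alberti's theorem that a vector field agrees with a gradient outside a small set [19].

*3) Filtering.* Down-weighting gradients by an outlier score is the idea behind Sever [13]. Filters that persist across rounds appear in [14], [15]. Their analyses assume a bound on the dispersion of the inliers, whereas ours spends a fixed budget of weight and uses no such bound. Each of our reweighting steps has the form of the classical Student-$t$ weights [16].

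### B. Main Contributions

Write $c(m)=\dfrac{m-f}{n-m}$, with $c(n)=\infty$.

*1) A method with no heterogeneity assumption.* We change the server of [1] and keep its worker updates. The output is balanced at level $c(m)$, with
$$m=\big(1+\sqrt{p(2-p)}\big)f/p\le 2f/p,$$
except with probability arbitrarily close to $p$ (Theorem 1).

*2) The information-theoretic level.* If the gradients point outward on a sphere, level $c(2f)=f/(n-2f)$ is attainable with certainty, and no smaller level is (Theorem 2).

*3) An exponential lower bound.* On the same class, for every integer $m<f/p$, reaching a level below $c(m)$ with failure probability $p$ takes $e^{\Omega(d)}$ queries in dimension $d$ (Theorem 3). Our method therefore has the optimal leading constant among subexponential algorithms as $p\to0$ and $f/(pn)\to0$.

Table I compares the guarantees. Section II sets up the problem, Section III gives the method, and Section IV gives the limits. The results are theoretical, and we report no experiments.

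**Table I.** Floors for $\|\nabla\mathcal L_{\mathcal H}(\hat x)\|^2$. The sign $\approx$ refers to the regime $f/n\ll p\ll1$.

| Result | Heterogeneity assumed | Floor | Confidence | Cost |
|---|---|---|---|---|
| [1], [11] | $G\le\bar G$ everywhere | $O(\kappa\bar G^2)$ | in expectation | dimension-free |
| Theorem 1 | none | $\approx\frac f{pn}G^2(\hat x)$ | $\approx 1-p$ | dimension-free |
| Theorem 2 | none (outward gradients) | $\frac f{n-2f}G^2(\hat x)$ | certain | $e^{O(d)}$ |
| Theorem 3 | none (outward gradients) | below $\approx\frac f{pn}G^2(\hat x)$ | $1-p$ | needs $e^{\Omega(d)}$ |

## II. Problem Statement and Preliminaries

A server communicates with $n$ workers. An unknown set $\mathcal B$ of $f$ workers is Byzantine, where $1\le f<n/2$. The other $h=n-f$ workers form the honest set $\mathcal H$. Byzantine workers may collude and may see everything generated so far, but not future random choices.

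Honest worker $i$ has the loss $\mathcal L_i(x)=\mathbb E\,\ell_i(x,\xi_i)$ on $\mathbb R^d$. Put
$$\mathcal L_{\mathcal H}=\frac1h\sum_{i\in\mathcal H}\mathcal L_i,\qquad G^2(x)=\frac1h\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(x)-\nabla\mathcal L_{\mathcal H}(x)\|^2 .$$

**Definition 1 (Balanced model).** A model $x$ is *$(c,\varepsilon)$-balanced* if
$$\|\nabla\mathcal L_{\mathcal H}(x)\|\le\sqrt c\,G(x)+\varepsilon .$$

Balance is a relative criterion. For small $c$ it says that the honest gradients nearly cancel. It gives the usual absolute bounds whenever the usual assumptions hold at the single point $x$. For example, if $G^2(x)\le\bar G^2+B^2\|\nabla\mathcal L_{\mathcal H}(x)\|^2$ and $cB^2<1$, then
$$\|\nabla\mathcal L_{\mathcal H}(x)\|\le(\sqrt c\,\bar G+\varepsilon)/(1-\sqrt c\,B).$$
The server does not know $\mathcal H$, so in general it cannot tell whether a model is balanced. In particular, it cannot raise its confidence by repeating a run and checking the result.

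**Definition 2 (Robust rule [5]).** A rule $F$ is *$(f,\kappa)$-robust* if, for all $g_1,\dots,g_n$ and every $S\subseteq[n]$ of size $h$,
$$\|F(g_1,\dots,g_n)-\bar g_S\|^2\le\frac\kappa h\sum_{i\in S}\|g_i-\bar g_S\|^2,\qquad \bar g_S=\frac1h\sum_{i\in S}g_i .$$

**Definition 3 (Contractive compressor).** A possibly random map $\mathcal C$ is *$\alpha$-contractive*, $\alpha\in(0,1]$, if $\mathbb E\|\mathcal C(z)-z\|^2\le(1-\alpha)\|z\|^2$ for all $z$.

*Why existing guarantees do not give balance.* The proof in [1] also works with $\mathbb E\,G^2(\hat x)$ in place of $\sup_xG^2(x)$, where $\hat x$ is a uniformly sampled iterate. That expectation may be carried by rare iterates, as the following example shows.

A *sawtooth family* of size $m$ consists of smooth 1-periodic functions $S_1,\dots,S_m$ with $S_i'=1$ outside $I_i+\mathbb Z$. Here $I_1,\dots,I_m\subset(0,1)$ are disjoint intervals, which may be as short as we like. At any point, at most one index has $S_i'\ne1$. We call that index *exceptional*.

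Give worker $i\in[n]$ the loss $S_i$, and run the method of [1] without noise, momentum, compression or attack. Every robust rule returns $1$ everywhere, so the iterates drift at constant speed. Outside the intervals we have $G=0$ and $\nabla\mathcal L_{\mathcal H}=1$. For an irrational step size, any $c$ and any $\varepsilon<1$, the limiting probability of a balanced output is at most $\sum_i|I_i|$. This can be made arbitrarily small.

## III. Robust Compressed Learning without a Heterogeneity Bound

### A. Algorithm description

Choose $p\in(0,1)$ and $\varepsilon>0$, and set
$$q=\sqrt{p(2-p)},\qquad m=\frac{(1+q)f}p,\qquad R=\frac fp+\frac fq .\tag{2}$$
We require $m<n$. Since $m\to2f$ as $p\to1$, an admissible $p$ exists for every $f<n/2$. Put
$$c=c(m),\qquad \rho=\frac{m-f}h=\frac c{1+c},\qquad\zeta^2=\frac{\varepsilon^2}c .$$

The server keeps one weight per worker. It discards total weight $R/T$ in each round, mostly from workers with large vectors. It then takes a weighted gradient step, damped by the weighted energy of those vectors. A Byzantine worker can hold the model at an unbalanced point only by using up its own weight.

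> **Algorithm 1.** Compressed momentum with a weight budget
>
> **Input:** $x^{(0)}$, step size $\gamma$, momentum $\eta\in(0,1]$, initial sample size $n_0\ge1$, horizon $T$.
>
> **Initialization:** Honest worker $i$ sets $v_i^{(0)}=g_i^{(0)}$ to the mean of $n_0$ stochastic gradients at $x^{(0)}$. Every worker sends $g_i^{(0)}$. The server sets $w_i^{(-1)}=1$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. The server computes $r_i^{(t)}=(\|g_i^{(t)}\|^2+\zeta^2)^{1/2}$ and
> $$w_i^{(t)}=\frac{w_i^{(t-1)}}{1+\tau_t\,(r_i^{(t)})^2},$$
> where $\tau_t>0$ is chosen so that $\sum_iw_i^{(t)}=n-(t+1)R/T$.
> 2. It sets
> $$g^{(t)}=\frac1h\sum_iw_i^{(t)}g_i^{(t)},\qquad\theta_t=\frac{(n-R)\zeta^2}{\sum_iw_i^{(t)}(r_i^{(t)})^2},$$
> and broadcasts $x^{(t+1)}=x^{(t)}-\gamma\theta_tg^{(t)}$.
> 3. Honest worker $i$ sets $v_i^{(t+1)}=(1-\eta)v_i^{(t)}+\eta\nabla\ell_i(x^{(t+1)},\xi_i^{(t+1)})$ and sends $\mathcal C(v_i^{(t+1)}-g_i^{(t)})$.
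> 4. The worker and the server add this message to $g_i^{(t)}$ to obtain $g_i^{(t+1)}$.
>
> **Output:** $\hat x$, drawn uniformly from $x^{(0)},\dots,x^{(T-1)}$.

The total weight in step 1 decreases continuously and strictly to zero as $\tau_t$ grows, and $R\le m<n$. Hence $\tau_t$ exists and is unique, and $\theta_t\in(0,1]$. Steps 3 and 4 are those of [1], [3].

### B. Rate of convergence

**Assumption 1 (Smooth losses, bounded below).** $\mathcal L_{\mathcal H}$ is $L$-smooth. Each honest $\mathcal L_i$ is $L_i$-smooth and bounded below. We write
$$\tilde L^2=\frac1h\sum_{i\in\mathcal H}L_i^2,\qquad\Delta=\frac1h\sum_{i\in\mathcal H}\big(\mathcal L_i(x^{(0)})-\inf\mathcal L_i\big).$$

In [1] only the average is assumed to be bounded below. Our version holds for all non-negative losses, and Proposition 1 shows that the change is necessary.

**Assumption 2 (Bounded variance).** Honest samples are independent across workers and rounds. The stochastic gradients are unbiased and have variance at most $\sigma^2$.

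Define $\nu=\eta+1/(\eta n_0T)$ and
$$A^2=\frac{3(L^2+2\rho\tilde L^2)}{\eta^2}+\frac{288\tilde L^2}{\alpha^2},\qquad\mathcal N=9\rho\nu+\frac{144\eta^2\nu}{\alpha^2}+\frac{36\eta^2}\alpha .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\mathcal C$ be $\alpha$-contractive, and let $\gamma\le1/(4A)$. Under every attack, the output of Algorithm 1 satisfies*
$$\Pr\big[\hat x\text{ is not }(c,\varepsilon)\text{-balanced}\big]\le p\,(1+2\gamma^2A^2)+\frac1T+\frac{6(1+c)}\varepsilon\sqrt{\frac\Delta{\gamma T}+2\mathcal N\sigma^2}.$$

The proof is in Appendix A.

**Corollary 1.** *For any $p'\in(0,1)$, suitable parameters give a $(c,\varepsilon)$-balanced output with probability at least $1-p-p'$ after*
$$T=O\left(\frac{\tilde L\Delta}{\alpha\varepsilon^2}+\Big(1+\frac{(L+\sqrt c\,\tilde L)\Delta}{\varepsilon^2}\Big)\Big(1+\frac{\sigma^{2/3}}{(\alpha\varepsilon)^{2/3}}+\frac\sigma{\sqrt\alpha\,\varepsilon}+\frac{c\sigma^2}{\varepsilon^2}\Big)\right)$$
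*rounds. The hidden factor is polynomial in $1/p'$ and $1+c$.*

*Proof.* Take $1/\eta$ to be a large multiple of the last bracket. Take $n_0=\lceil1/\eta\rceil$, $T\ge1/\eta$ and $\gamma=\sqrt{p'}/(4A)$. Then $\nu\le2\eta$, and Theorem 1 gives the claim. ∎

**Remark 1.** The four main terms are those of [1, Corollary 1], with $c$ in place of $\kappa$ and $\Delta$ as the initial gap. One may take $n_0=1$ at an additive cost of $\eta^{-2}$ rounds.

**Remark 2.** At confidence $1-p$, Markov's inequality turns the bound of [1] into the floor $18\kappa\sup_xG^2(x)/p$. Theorem 1 replaces the supremum by the value at the output. If a uniform bound $\bar G$ is available and only the floor $\kappa\bar G^2$ is wanted, the bounds in expectation of [1], [11] remain applicable, and ours does not imply them.

## IV. Limits on Confidence

In this section gradients are exact and messages are uncompressed. A *query* names a point, and every worker reports its loss and gradient there. Algorithms may be randomized. In all our lower bounds the Byzantine workers follow the protocol with fixed losses of their own, so the output is independent of which workers are Byzantine.

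For an integer $m$ with $f<m\le n$ and a level $c<c(m)$, put
$$\omega=\frac{m-f-\sqrt{c\,(m-f)(n-m)}}h>0 .$$
If $m-f$ honest gradients equal a vector $V$ and the other $n-m$ vanish, then
$$\|\nabla\mathcal L_{\mathcal H}\|-\sqrt c\,G=\omega\|V\|.\tag{3}$$

**Proposition 1.** *Let $d=1$, and allow any number of queries.*

1. *Under Assumption 1, for $c<c(m)$ and $\varepsilon<\omega$, every algorithm fails to return a $(c,\varepsilon)$-balanced model with probability at least $f/m$ on some instance.*
2. *If only $\mathcal L_{\mathcal H}$ must be bounded below, the worst-case failure probability is at least $f/(f+1)$ for every $c$ and every $\varepsilon<1$.*

*Proof.* 1) Give $m$ workers a sawtooth family and the others the zero loss. Let $\mathcal B$ be a uniformly random $f$-subset of the first $m$ workers. With probability at least $f/m$, no honest worker is exceptional at the output. Then (3) holds with $V=1$.

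2) Take a sawtooth family of size $f+1$. Give worker $i\le f+1$ the loss $hS_i(x)-(h-1)x$, and give the others the loss $x$. Exactly one of the first $f+1$ workers is honest, chosen uniformly. If it is worker $i$, then $\mathcal L_{\mathcal H}=S_i$ is bounded. Unless $i$ is exceptional at the output, all honest gradients there equal $1$. ∎

In these examples no model is balanced for all candidate honest sets at once. A mild condition removes this obstruction.

**Assumption 3 (Outward gradients).** There is a known $r_\star>0$ such that $\langle\nabla\mathcal L_i(x),x\rangle\ge0$ for all $i\in\mathcal H$ and all $\|x\|=r_\star$.

Any Lipschitz loss with weight decay satisfies it, including the regularized logistic regression used in [1].

**Theorem 2.** *Let Assumptions 1 and 3 hold, with a known bound $L_i\le L_{\max}$. Under every attack, a deterministic algorithm returns an $\big(\frac f{n-2f},\varepsilon\big)$-balanced model after at most $2(3+28nL_{\max}r_\star/\varepsilon)^d$ queries. For any smaller level and small $\varepsilon$, every algorithm fails with probability at least $1/2$ on some instance.*

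So under Assumption 3 confidence is free in principle. The next theorem shows that subexponential algorithms cannot benefit from this.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Fix integers $f<m\le n$ and a level $c<c(m)$. There are $\varepsilon>0$, $L_{\max}$, $r_\star$ and a bound on $\Delta$, all independent of $d$, such that for large $d$ every algorithm making at most $e^{c_0d}$ queries satisfies*
$$\Pr\big[\hat x\text{ is not }(c,\varepsilon)\text{-balanced}\big]\ge\frac fm-e^{-c_0d}$$
*on some instance obeying Assumptions 1 and 3 with these constants.*

The proofs are in Appendices B and C.

For $p<1/2$, Theorems 1 and 3 place the infimum of the levels attainable with subexponentially many queries between
$$c\big(\lceil f/p\rceil-1\big)\qquad\text{and}\qquad c\Big(\big(1+\sqrt{p(2-p)}\big)f/p\Big),$$
provided the second argument is below $n$. Both equal $(1+o(1))\,f/(pn)$ as $p\to0$ and $f/(pn)\to0$. For $p<f/n$, no finite level is attainable with subexponentially many queries.

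The same instances show that the limits behind (1) are hard to find.

**Corollary 2.** *Fix $n$, $f\ge1$ and $\kappa$. There are an absolute constant $\varepsilon>0$ and a family of instances such that, for every $(f,\kappa)$-robust rule $F$, finding a point with*
$$\|F(\nabla\mathcal L_1(x),\dots,\nabla\mathcal L_n(x))\|<\varepsilon$$
*with constant probability takes $e^{\Omega(d)}$ queries. The instances satisfy Assumptions 1 and 3 and a uniform heterogeneity bound, with constants independent of $d$, and all workers report truthfully. If $F$ is continuous, an exact zero exists.*

## V. Conclusion

Compressed momentum methods can be made Byzantine-robust with no heterogeneity assumption, if the error is measured against the heterogeneity at the returned model. The price is a factor $1/p$ in the floor. Without further structure this price is information-theoretic. With outward gradients it is computational, and removing it takes exponentially many queries.

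Our upper and lower bounds on $m$ differ, apart from rounding, by the factor $1+\sqrt{p(2-p)}\le2$. We have not closed this gap for fixed $p$. The hard instances of Theorem 3 are non-convex, and the theorem makes no claim about convex losses.

## Appendix A: Proof of Theorem 1

Put $k=m-f=\rho h$, $\lambda=R/T$ and $D=m-R$. From (2),
$$D=\frac{f(1-p)}q,\qquad\sqrt{D^2+f^2}=\frac fq,\qquad f-D+\frac fq=pR .\tag{4}$$
Since $p\le q\le1$, we also have $k\ge f$, $R\le m\le2k$ and $k\le2R$.

Define
$$a_t=\frac1h\sum_{i\in\mathcal H}w_i^{(t)}g_i^{(t)},\qquad b_t=g^{(t)}-a_t,\qquad z_t=\sum_{i\in\mathcal H}(1-w_i^{(t)}).$$
With $e_i^{(t)}=g_i^{(t)}-\nabla\mathcal L_i(x^{(t)})$, define
$$E_t=\Big\|\frac1h\sum_{i\in\mathcal H}e_i^{(t)}\Big\|+\Big(\frac{2\rho}h\sum_{i\in\mathcal H}\|e_i^{(t)}\|^2\Big)^{1/2}.$$

Step 1 of the algorithm gives
$$w_i^{(t-1)}-w_i^{(t)}=\tau_t\,w_i^{(t)}(r_i^{(t)})^2.\tag{5}$$
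Summing over all workers gives $\tau_t\sum_iw_i^{(t)}(r_i^{(t)})^2=\lambda$. Hence
$$K\theta_t=2h^2\tau_t,\qquad\text{where } K=\frac{2h^2\lambda}{(n-R)\zeta^2}.\tag{6}$$

By Cauchy–Schwarz, $\theta_t\|g^{(t)}\|^2\le n^2\zeta^2/h^2$. The steps are therefore bounded, and all expectations below are finite. Sums over $t$ run from $0$ to $T-1$. We drop the superscript $(t)$ when the round is clear.

### A. Key lemmas

The first lemma restates [1, Lemmas 3 and 4], which use no heterogeneity bound.

**Lemma 1 (Tracking error).** *Let $X=\sum_t\mathbb E\|x^{(t+1)}-x^{(t)}\|^2$. Then $\sum_t\mathbb E E_t^2\le A^2X+T\mathcal N\sigma^2$.*

*Proof.* Write $e_i=C_i+M_i$, where $C_i=g_i-v_i$ and $M_i=v_i-\nabla\mathcal L_i(x)$. Let $\bar M$ be the honest mean of the $M_i$, and let $X_t=\mathbb E\|x^{(t+1)}-x^{(t)}\|^2$. The fresh noise is centered given the past. Young's inequality and Definition 3 therefore give
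$$\mathbb E\|M_i^{(t+1)}\|^2\le(1-\eta)\mathbb E\|M_i^{(t)}\|^2+\frac{L_i^2}\eta X_t+\eta^2\sigma^2,$$
$$\mathbb E\|C_i^{(t+1)}\|^2\le\Big(1-\frac\alpha2\Big)\mathbb E\|C_i^{(t)}\|^2+\frac{4\eta^2}\alpha\big(\mathbb E\|M_i^{(t)}\|^2+L_i^2X_t\big)+\eta^2\sigma^2 .$$
Sum over $t$, using $C_i^{(0)}=0$ and $\mathbb E\|M_i^{(0)}\|^2\le\sigma^2/n_0$:
$$\sum_t\mathbb E\|M_i\|^2\le\frac{L_i^2}{\eta^2}X+\nu T\sigma^2,\qquad\sum_t\mathbb E\|C_i\|^2\le\frac{16L_i^2}{\alpha^2}X+\Big(\frac{8\eta^2\nu}{\alpha^2}+\frac{2\eta^2}\alpha\Big)T\sigma^2.$$
The first bound also holds for $\bar M$, with $L$ and $\sigma^2/h$ in place of $L_i$ and $\sigma^2$. Since $\rho<1$,
$$E_t^2\le3\|\bar M\|^2+\frac{6\rho}h\sum_{i\in\mathcal H}\|M_i\|^2+\frac{18}h\sum_{i\in\mathcal H}\|C_i\|^2 .$$
Substituting and using $1/h\le\rho$ proves the lemma. ∎

**Lemma 2 (Total Byzantine influence).** *On every run, $K\sum_t\theta_t\|b_t\|^2\le f^2$.*

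*Proof.* Let $W_t=\sum_{i\in\mathcal B}w_i^{(t)}$. By (6), Cauchy–Schwarz and (5),
$$K\theta_t\|b_t\|^2\le2\tau_tW_t\sum_{i\in\mathcal B}w_ir_i^2=2W_t(W_{t-1}-W_t)\le W_{t-1}^2-W_t^2 .$$
The sum telescopes, and $W_{-1}=f$. ∎

**Lemma 3 (Descent).** *Define*
$$Z^2=K\sum_t\theta_t(\|a_t\|+E_t)^2,\qquad Y^2=2KT\Big(\frac\Delta{\gamma T}+2\mathcal N\sigma^2\Big).$$
*Then $(\mathbb EZ^2)^{1/2}\le f+2\gamma^2A^2f+2Y$.*

*Proof.* Let $\Phi_t=\frac1h\sum_{i\in\mathcal H}w_i^{(t)}(\mathcal L_i-\inf\mathcal L_i)$. The weights decrease, so $0\le\Phi_{t+1}\le\Phi_t$ pointwise and $\Phi_0(x^{(0)})\le\Delta$.

We have $\sum_{i\in\mathcal H}(1-w_i)^2\le R\le2\rho h$. Writing $w_i=1-(1-w_i)$ and applying Cauchy–Schwarz gives two facts. First, $\|\nabla\Phi_t(x^{(t)})-a_t\|\le E_t$. Second, $\Phi_t$ is smooth with constant $L+\sqrt{2\rho}\,\tilde L\le A$.

Now use the identity $2\langle a_t,g^{(t)}\rangle=\|a_t\|^2+\|g^{(t)}\|^2-\|b_t\|^2$, the inequality $E_t\|g^{(t)}\|\le2E_t^2+\|g^{(t)}\|^2/8$, and the bounds $\gamma A\le1/4$ and $\theta_t\le1$. Smoothness gives
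$$\Phi_t(x^{(t+1)})\le\Phi_t(x^{(t)})-\frac{\gamma\theta_t}2\Big(\|a_t\|^2-\|b_t\|^2+\frac12\|g^{(t)}\|^2\Big)+2\gamma E_t^2 .$$

Put
$$\mathcal P=K\,\mathbb E\sum_t\theta_t\|a_t\|^2,\qquad\mathcal U=K\,\mathbb E\sum_t\theta_t\|g^{(t)}\|^2,\qquad\mathcal E=K\,\mathbb E\sum_tE_t^2 .$$
Summing the descent inequality and applying Lemma 2 gives
$$\mathcal P+\mathcal U/2\le f^2+2K\Delta/\gamma+4\mathcal E .$$
Since $KX\le\gamma^2\mathcal U$, Lemma 1 gives $\mathcal E\le\gamma^2A^2\mathcal U+KT\mathcal N\sigma^2$. It follows that $\mathcal P+\mathcal U/4\le f^2+Y^2$ and $\sqrt{\mathcal E}\le\gamma A\sqrt{\mathcal U}+Y/2$.

By the Minkowski and Cauchy–Schwarz inequalities,
$$(\mathbb EZ^2)^{1/2}\le\sqrt{\mathcal P}+\gamma A\sqrt{\mathcal U}+\frac Y2\le\sqrt{1+4\gamma^2A^2}\,(f+Y)+\frac Y2 .$$
The claim follows from $\sqrt{1+4\gamma^2A^2}\le1+2\gamma^2A^2\le9/8$. ∎

**Lemma 4 (Cost of an unbalanced round).** *If $x^{(t)}$ is not $(c,\varepsilon)$-balanced, then*
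$$2(k-z_t)_+(z_t-z_{t-1})\le K\theta_t(\|a_t\|+E_t)^2 .$$

*Proof.* Assume $z_t<k$, since otherwise the left side vanishes. All sums in this proof are over $\mathcal H$.

At an unbalanced point, $\|\nabla\mathcal L_{\mathcal H}\|^2>c(G^2+\zeta^2)$. Equivalently,
$$\|\nabla\mathcal L_{\mathcal H}\|^2>\frac\rho h\sum_i\big(\|\nabla\mathcal L_i\|^2+\zeta^2\big).$$
Replace each $\nabla\mathcal L_i$ by $g_i$ and use the triangle inequality on both sides:
$$\Big\|\sum_ig_i\Big\|+hE_t\ge\Big(k\sum_ir_i^2\Big)^{1/2}.$$

Let $Q=\sum_iw_ir_i^2$ and $Q'=\sum_i(1-w_i)r_i^2$. Two applications of Cauchy–Schwarz give
$$\Big\|\sum_ig_i\Big\|\le h\|a_t\|+\sqrt{z_tQ'},\qquad\sqrt{k(Q+Q')}\ge\sqrt{z_tQ'}+\sqrt{(k-z_t)Q}.$$
Hence $(k-z_t)Q\le h^2(\|a_t\|+E_t)^2$. Multiply by $2\tau_t$, and use (6) together with $\tau_tQ=z_t-z_{t-1}$ from (5). ∎

### B. Proof of Theorem 1

Let $y\le f$ be the total weight removed from Byzantine workers, so that $z_{T-1}=R-y$. Let $\Omega\subseteq[0,R-y]$ be the union of the intervals $(z_{t-1},z_t]$ over the unbalanced rounds, and put $\mu=y+|\Omega|$. Each round removes weight $\lambda$, so the fraction of unbalanced rounds is at most $\mu/R$.

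For $z\in(z_{t-1},z_t]$ we have $z_t\le z+\lambda$. Lemma 4 therefore gives
$$Z^2\ge2\int_\Omega(k-\lambda-z)_+\,dz .$$
The integrand is non-increasing. Among subsets of $[0,R-y]$ of measure $|\Omega|$, the integral is thus smallest on $[R-\mu,R-y]$. Since $k-R=D-f$,
$$Z^2\ge(D-f-\lambda+\mu)_+^2-(D-f-\lambda+y)_+^2\ge(D-f-\lambda+\mu)_+^2-D^2 .$$
So $\mu\le f+\lambda-D+\sqrt{D^2+Z^2}$. By Jensen's inequality, Lemma 3 and (4),
$$\mathbb E\mu\le pR+\lambda+2\gamma^2A^2f+2Y .$$

Divide by $R$. We have $\lambda/R=1/T$ and $f/R\le p$. Since $h/(n-m)=1+c$, $R\le m$ and $k\le2R$,
$$\frac{KT}{R^2}=\frac{2h^2k}{R(n-R)(n-m)\varepsilon^2}\le\frac{4(1+c)^2}{\varepsilon^2}.$$
As $2\sqrt8<6$, the quantity $2Y/R$ is at most the last term in the theorem. ∎

## Appendix B: Proof of Theorem 2

*Reconstruction.* Let $\delta=\min\{\varepsilon/(14n),L_{\max}r_\star\}$. Query a $(\delta/L_{\max})$-net of the ball of radius $r_\star$, and a net of the same mesh on its boundary sphere. The volume bound for nets gives the stated number of queries.

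Replace a worker's reported gradients by zero if they are not $L_{\max}$-Lipschitz, or if they violate Assumption 3 at a queried point. This never affects an honest worker. By Kirszbraun's theorem, each worker's reports extend to an $L_{\max}$-Lipschitz field $g_i$ on $\mathbb R^d$. For honest $i$, we have $\|g_i-\nabla\mathcal L_i\|\le2\delta$ on the ball.

*One reweighting step.* At each $x$, put $r_i^2=\|g_i(x)\|^2+\delta^2$ and $w_i=1/(1+\tau r_i^2)$, where $\tau$ is chosen so that $\sum_iw_i=h$. By the implicit function theorem, $g(x)=\frac1h\sum_iw_ig_i(x)$ is continuous. It is a convex combination of the $g_i(x)$.

Let $z=\sum_{\mathcal H}(1-w_i)$ and $Q_S=\sum_{i\in S}w_ir_i^2$. As in (5), we have $\tau Q_{\mathcal H}=z$, $\tau Q_{\mathcal B}=f-z$ and $\sum_{\mathcal B}w_i=z$. Hence
$$\Big\|\sum_{\mathcal B}w_ig_i\Big\|^2\le zQ_{\mathcal B}=(f-z)Q_{\mathcal H}.$$
By Cauchy–Schwarz,
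$$\Big\|\sum_{\mathcal H}g_i-hg\Big\|\le\Big(z\sum_{\mathcal H}(1-w_i)r_i^2\Big)^{1/2}+\big((f-z)Q_{\mathcal H}\big)^{1/2}\le\Big(f\sum_{\mathcal H}r_i^2\Big)^{1/2}.\tag{7}$$

*A fixed point.* Let $\Pi$ be the projection onto the ball. By Brouwer's theorem some $x$ satisfies $x=\Pi(x-g(x))$, and the algorithm returns it. Either $g(x)=0$, or $\|x\|=r_\star$ and $g(x)=-\mu x/r_\star$ with $\mu>0$.

In the second case, let $x'$ be the nearest queried point of the sphere. Then $\langle x,x'\rangle\ge r_\star^2/2$, and $\langle g_i(x),x'\rangle\ge-\delta r_\star$ for all $i$. Hence $\mu\le2\delta$. In both cases $\|g(x)\|\le2\delta$.

Put $y=\|\nabla\mathcal L_{\mathcal H}(x)\|$. Then (7) gives
$$y-\sqrt{f/h}\,\sqrt{G^2(x)+y^2}\le7\delta .$$
As a function of $y$, the left side vanishes at $\sqrt{f/(n-2f)}\,G(x)$ and has slope at least $1-\sqrt{f/h}\ge1/(2n)$. So $x$ is balanced as claimed.

*Optimality.* This is the usual indistinguishability argument [4], [5]. In dimension one, give $n-2f$ workers the loss $x^2/2$. Give two groups of $f$ workers the losses $(x-1)^2/2$ and $(x+1)^2/2$, and let a fair coin decide which group is Byzantine. Then $G=\sqrt{f(n-2f)}/h$ everywhere. At any output, $|\nabla\mathcal L_{\mathcal H}|\ge f/h$ for at least one outcome of the coin. ∎

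## Appendix C: Proofs of Theorem 3 and Corollary 2

We build a vector field that is small only near the end of a long hidden curve. The field differs from a gradient by a single term $P\nabla s$, which a sawtooth family can imitate.

### A. Key lemmas

Let $\beta(s)=\exp(-1/(s(3-s)))$ on $(0,3)$, and $\beta=0$ elsewhere. Fix a smooth function $\beta_0$ with $\beta_0(s)=s$ for $s\le3$ and $\beta_0(s)=0$ for $s\ge4$. Call unit vectors $u_0,\dots,u_N\in\mathbb R^d$ *incoherent* if $|\langle u_j,u_l\rangle|\le1/16$ for $j\ne l$. For $N\ge10$, put
$$\Gamma(s)=\beta_0(s)u_0+\sum_{j=1}^N\beta(s-j)u_j,\qquad s\in[-3,N].$$
Note that $\Gamma(s)=su_0$ for $s\le1$.

**Lemma 5 (The curve).** *There are absolute constants $c_1\in(0,1]$ and $C_1$ such that, for incoherent vectors:*

1. *$\Gamma$ and its first three derivatives have norm at most $C_1$.*
2. *$\|\Gamma(s)-\Gamma(s')\|\ge c_1\min\{|s-s'|,1\}$. In particular, $\|\Gamma'\|\ge c_1$.*
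3. *$\|\Gamma(s)+\mu\Gamma'(s)\|\ge c_1$ for all $s\ge1$ and $\mu\ge0$.*

*Proof.* Each expression involves at most eight of the $u_j$, and the Gram matrix of any eight has eigenvalues in $[1/2,2]$. It therefore suffices to treat orthonormal vectors. Part 1 is then immediate.

For $s\le2$, the coordinate of $\Gamma$ along $u_0$ equals $s$. For $s>2$, two consecutive coefficients $\beta(s-j)$ and $\beta(s-j-1)$ are positive. Their ratio has non-zero derivative of constant sign, because $(\log\beta)''<0$.

It follows that $\Gamma$ is injective, that $\Gamma'\ne0$, and that $\Gamma$ and $\Gamma'$ are linearly independent for $s>2$. So the ray in part 3 misses the origin for every $s\ge1$. Its distance from the origin is continuous in $s$.

Compactness now gives parts 2 and 3 on any fixed bounded range of parameters. The constants do not depend on $N$, for two reasons. For $s\ge4$, increasing $s$ by one only shifts the coordinates. And points whose parameters are far apart have disjoint supports, with the later point bounded away from zero. ∎

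Fix a small absolute constant $\delta$ with $5\delta\le c_1^2/6$. Let $r(x)$ be the distance from $x$ to the curve, and let $\mathcal T=\{x:r(x)<5\delta\}$.

For $x\in\mathcal T$, part 2 places all $s$ with $\|x-\Gamma(s)\|<5\delta$ in an interval of length at most $10\delta/c_1$. If $\delta$ is small enough, the second derivative of $\frac12\|x-\Gamma(s)\|^2$ on that interval lies in $[c_1^2/2,\,2C_1^2]$. So the nearest parameter $s(x)$ is unique. Where $s(x)\in(-3,N)$, the implicit function theorem gives
$$\nabla s=\frac{\Gamma'(s)}{\|\Gamma'(s)\|^2-\langle x-\Gamma(s),\Gamma''(s)\rangle},\qquad\nabla r=\frac{x-\Gamma(s)}r\quad(r>0).$$
These two gradients are orthogonal. The first two derivatives of $s$ are bounded by absolute constants, as are those of $r$ where $r\ge\delta/2$. Choose an absolute $C_2\ge1$ with $\|x\|<C_2$ on $\mathcal T$ and $\|\nabla s\|\ge1/C_2$ wherever $s\in(-3,N)$. Put $\Lambda=C_2(C_2+1)$.

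Fix three smooth profiles, with bounds on their derivatives independent of $N$ and $d$:

- $\psi$ is non-decreasing, is constant on $[0,\delta/2]$, has $\psi'=\Lambda$ on $[\delta,2\delta]$, and vanishes on $[3\delta,\infty)$. In particular, $\psi\le0$.
- $\phi$ equals $-\Lambda$ on $[0,\delta]$ and $\Lambda$ on $[2\delta,3\delta]$. It is non-negative on $[3\delta,4\delta]$ and vanishes on $[4\delta,\infty)$.
- $\chi$ takes values in $[0,1]$, vanishes outside $(-2,N-1)$, is non-decreasing on $[-2,-1]$, and equals $1$ on $[-1,N-2]$.

Set $\Psi=\chi(s)\psi(r)$ and $P=\chi(s)\phi(r)$ on $\mathcal T$, and extend both by zero. They are smooth, and their $C^2$ norms are bounded by absolute constants. Define
$$V(x)=x+\nabla\Psi(x)+P(x)\nabla s(x).$$
Call $x$ *terminal* if $x\in\mathcal T$ and $s(x)>N-2$.

**Lemma 6 (No early zeros).** *If $x$ is not terminal, then $\|V(x)\|\ge\delta$.*

*Proof.* If $x\notin\mathcal T$, then $V=x$, and $\|x\|\ge5\delta$ because the origin lies on the curve. If $x\in\mathcal T$ and $s\le-2$, then $V=x$ and $\|x\|\ge1$. In the remaining cases,
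$$V=x+\chi\psi'\,\nabla r+(\chi'\psi+\chi\phi)\,\nabla s .$$

Suppose $-2<s\le1$. Here the curve is straight, so $x=su_0+r\nabla r$ and $\nabla s=u_0$. If $r\ge\delta$, the component of $V$ along $\nabla r$ is $r+\chi\psi'\ge\delta$. If $r<\delta$, the component along $u_0$ is $s+\chi'\psi-\chi\Lambda$. This is at most $-1$, both for $s\le-1$ and for $s\in[-1,1]$.

Suppose $1<s\le N-2$, so that $\chi=1$ and $\chi'=0$. There are three cases.

- If $r\in[0,\delta]\cup[2\delta,3\delta]$, the tangential component has magnitude at least $\Lambda/C_2-C_2=1$.
- If $r\in[\delta,2\delta]$, the component along $\nabla r$ is at least $\Lambda-C_2\ge1$.
- If $r\ge3\delta$, then $V=x+\mu\Gamma'(s)$ with $\mu\ge0$. Part 3 of Lemma 5 gives $\|V\|\ge c_1-5\delta\ge\delta$. ∎

Take a sawtooth family $S_1,\dots,S_m$ and a period $\iota\in(0,1]$. Define
$$\mathcal L_i(x)=\tfrac12\|x\|^2+\Psi(x)+\iota\,P(x)\,S_i\big(s(x)/\iota\big)\quad(i\le m),\qquad\mathcal L_i=0\quad(i>m).\tag{8}$$
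These losses satisfy Assumptions 1 and 3 with $x^{(0)}=0$ and $r_\star=C_2$. Their constants depend only on the sawtooth family and on $\iota$. For $i\le m$,
$$\nabla\mathcal L_i=V+\big(S_i'(s/\iota)-1\big)P\nabla s+\iota\,S_i(s/\iota)\nabla P .$$
So at each $x$, all workers $i\le m$ except at most one satisfy
$$\|\nabla\mathcal L_i(x)-V(x)\|\le C_3\iota,\tag{9}$$
where $C_3$ does not depend on $d$, $N$ or $\iota$.

**Lemma 7 (The end is hidden).** *There is an absolute $c_0>0$ such that the following holds for large $d$. Let an algorithm make $J\le e^{c_0d}$ queries to (8), where $N=3J+10$ and the $u_j$ are independent and uniform on the unit sphere. With probability at least $1-e^{-c_0d}$, the vectors are incoherent and the output is not terminal.*

*Proof.* First suppose the vectors are incoherent. For $s\ge4$,
$$c_1^2\le\|\Gamma(s)\|^2=\sum_{s-3<j<s}\beta(s-j)\langle\Gamma(s),u_j\rangle .$$
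The sum has at most three terms and $0\le\beta\le1$, so one inner product is at least $c_1^2/3$. Thus if $x\in\mathcal T$ and $s(x)\ge4$, then $\langle x,u_j\rangle\ge c_1^2/6$ for some $j>s(x)-3$.

For $l\ge1$, call $x$ *$l$-early* if $\|x\|\ge C_2$, or if $\langle x,u_j\rangle<c_1^2/6$ for all $j>3l$. Such a point lies outside $\mathcal T$ or has $s(x)<3l+3$. The answer to a query there is therefore unchanged if the curve is truncated to $[-3,3l+4]$. The truncated curve involves only $u_0,\dots,u_{3l+3}$.

Now draw the vectors at random and fix the algorithm's coins. Consider the simulated run in which query $l$ is answered from this truncated curve. If $u_0,\dots,u_{3l+3}$ are not incoherent, answer zero. Treat the output as point number $J+1$.

The $l$-th simulated point depends only on $u_0,\dots,u_{3l}$. A uniform unit vector $u$ satisfies $\Pr[\langle x,u\rangle\ge t\|x\|]\le e^{-dt^2/2}$ for fixed $x\neq0$. By a union bound, the vectors are incoherent and each $l$-th simulated point is $l$-early, except with probability
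$$(N+1)^2e^{-d/512}+(J+1)N\exp\Big(-\frac{c_1^4\,d}{72\,C_2^2}\Big).$$
This is at most $e^{-c_0d}$ for small $c_0$ and large $d$.

On the good event, induction on $l$ shows that the simulated and real runs coincide. The output is then $(J+1)$-early, and hence not terminal. ∎

### B. Proof of Theorem 3

Use the losses (8), with the vectors conditioned to be incoherent. Independently, let $\mathcal B$ be a uniformly random $f$-subset of $[m]$. Every worker reports its own loss, so the output is independent of $\mathcal B$.

By Lemma 7, with probability at least $(1-e^{-c_0d})f/m$, the output is not terminal and every honest worker $i\le m$ satisfies (9) there.

Moving each honest gradient by at most $C_3\iota$ changes each of $\|\nabla\mathcal L_{\mathcal H}\|$ and $G$ by at most $C_3\iota$. On this event, (3) and Lemma 6 give
$$\|\nabla\mathcal L_{\mathcal H}(\hat x)\|-\sqrt c\,G(\hat x)\ge\omega\delta-(1+\sqrt c)\,C_3\iota .$$
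Take $\varepsilon=\omega\delta/2$, and take $\iota$ small enough that the right side exceeds $\varepsilon$. Neither choice depends on $d$. Averaging over the vectors and $\mathcal B$ yields a fixed instance with the claimed failure probability. ∎

### C. Proof of Corollary 2

Take $m=n$ in (8). The differences between the workers' gradients are then bounded uniformly in $x$ and $d$.

At a non-terminal point, apply Definition 2 to a set of $h$ workers that satisfy (9). With Lemma 6, this gives
$$\|F\|\ge\delta-(1+\sqrt\kappa)\,C_3\iota\ge\delta/2$$
for small $\iota$. Take $\varepsilon=\delta/2$ and apply Lemma 7.

On the sphere of radius $C_2$, all gradients equal $x$, so $F=x$ there. If $F$ is continuous, Brouwer's theorem gives a zero inside the ball. ∎
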